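# What Does It Cost DPO to Learn Diverse Human Values? A Sharp Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference learning is expected to teach one language model many human values at once. Im and Li modeled $K$ values as $K$ pairs of Gaussian clusters with $Q$ samples each. They bounded the generalization error of direct preference optimization (DPO) by $2KQ^2e^{-Q/45}$ and inferred that $Q$ must scale as $\log K$. We determine the error in the same model, from above and below and with the exact leading constant. With embedding dimension $d$ and noise level $v$, the error on value $k$ is

$$\Phi\left(-\frac{1\pm\epsilon}{v\sqrt{\kappa_k\,(1+dv^2/2Q)}}\right),$$

where $\Phi$ is the standard normal distribution function and $\kappa_k$ measures how much the value shares its response tokens with others. The result puts no upper bound on $d$ and does not require the noise to shrink with $Q$. It shows that the required sample size is governed by $\kappa_k dv^4$, and that logarithmic growth in $K$ is in general neither necessary nor sufficient. We extend the formula to unbounded training time, and we prove lower bounds showing that neither of its two factors can be improved in general.

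## 1 Introduction

> "*… human goals are many, not all of them commensurable, and in perpetual rivalry with one another.*"
> — Isaiah Berlin

A language model that serves many people has to represent many values [4]. These values are usually taught together, from one pool of pairwise comparisons, with an objective such as DPO [2]. They share a representation and a vocabulary, so the data collected for one value affects what is learned about the others.

Im and Li [1] introduced a tractable model of this situation. Each value is a pair of Gaussian clusters in embedding space, and the unembedding layer is trained by gradient flow. Their main theorem bounds the generalization error by $2KQ^2e^{-Q/45}$ at one early time. They read it as a scaling law $Q=\Theta(\log K)$.

That theorem leaves the cost of diversity undetermined. It is only an upper bound. It assumes $v\le 1/(32\sqrt Q)$, so the distribution gets easier as the sample grows. It also assumes $d\le5Q$, and since $K$ orthogonal values need $d>K$, it applies only when $Q>K/5$. This leads to our question: ***what is the actual generalization error of DPO on diverse values, and which features of the diversity determine it?***

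We answer with a two-sided formula. Its exponent is the Bayes exponent $1/(2v^2)$ divided by two factors. The first, $1+dv^2/2Q$, is the price of estimating a direction from finitely many samples, and is familiar from binary classification [9, 10]. The second, $\kappa_k$, is the price of sharing response tokens, and more data does not reduce it. The table compares the results, where $Z$ is the largest number of values that use one token and $l_b$ is the norm of the component common to all embeddings.

| | Im and Li [1] | This paper |
|---|---|---|
| Dimension | $d\le 5Q$ | any $d>K$ |
| Noise | $v\le 1/(32\sqrt Q)$ | $Zv^2$ below a constant |
| Sharing | $\frac14\le l_b\le\frac12$, $Z\le 1/(4l_b^2)$ | any $l_b,Z$ with $Q\gtrsim Zv^2(1+l_b^2)\times$ a logarithm |
| Identical response pairs | excluded | allowed |
| Training margins | within a factor of 40 | within a factor of $1\pm\epsilon$ |
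| Error | upper bound on the average | two-sided, for every cluster |
| Error in the regime of [1], $Q$ large | $2KQ^2e^{-Q/45}$ | $e^{-200Q}$ |

Our contributions are the following.

1. We determine the training margins and the generalization error of DPO, and derive the sample size needed for a target error (Section 4.2).
2. We show that the formula persists at all training times, apart from a small fraction of values. When tokens are not shared, there are no exceptions (Section 4.3).
3. We prove lower bounds for arbitrary learners and for last-layer learners. They match DPO for several natural patterns of token sharing (Section 5).

## 2 A Motivating Example

In the persona data of Perez et al. [3], a model is shown a statement and asked whether it would say it. Suppose that agreement with the $k$-th persona is encoded by a unit direction $c_k$, and that these directions are orthogonal.

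If every persona has its own two answer tokens, the last layer can read persona $k$ along $c_k$. If every persona is answered by "Yes" or "No", one linear readout must serve all of them. On noiseless data DPO learns the readout $c_1+\dots+c_K$. It collects the same signal from a test prompt as $c_k$ does, but $\sqrt K$ times as much noise. Two datasets with identical embeddings and the same $K$ can therefore have very different errors.

**The problem.** On noisy data, each sample receives a weight that depends on its current reward margin. These weights interact through shared tokens and through the component common to all embeddings. The number of interacting samples grows with $K$, and the interactions need not be weak. A sharp law requires control of every value in this coupled system.

## 3 Preliminaries and Theoretical Setup

**Model.** We use the setting of [1]. The policy is $\mathrm{softmax}(Wg(x))$, where $g(x)\in\mathbb R^d$ is a fixed embedding of the prompt. The matrix $W$ starts at the reference value $W_0$. Responses are single tokens, identified with one-hot vectors $\mathbf y$.

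**Reward margin.** Put $U=\beta(W-W_0)$. The softmax normalizers cancel in the DPO reward margin, which equals

$$r(x,y_w,y_l)=(\mathbf y_w-\mathbf y_l)^\top U g(x).$$

Given $N$ samples with margins $r_j$, the loss is $\mathcal L=-\frac1N\sum_j\log\sigma(r_j)$, where $\sigma$ is the logistic function. Training follows $\tau\dot W=-\nabla\mathcal L$.

**Definition 3.1 (Population Risk [1]).** The generalization error on a preference distribution $\mathcal P$ is $\mathcal R(\mathcal P)=\Pr_{\mathcal P}[r(x,y_w,y_l)\le0]$.

**The diverse preference distribution.** Let $\hat b,c_1,\dots,c_K\in\mathbb R^d$ be orthonormal, let $b=l_b\hat b$ with $l_b\ge0$, and let $v>0$. Value $k$ has two distinct tokens $y_k^+,y_k^-$ and two clusters. In cluster $(k,\pm)$, the embedding is distributed as $\mathcal N(b\pm c_k,v^2I_d)$ and $y_k^\pm$ is preferred to $y_k^\mp$.

The distribution $\mathcal P$ is the uniform mixture of the $2K$ clusters. We write $\mathcal R_{k,\pm}$ for the error on one cluster, so $\mathcal R(\mathcal P)$ is the average of these errors. The training set has $Q\ge1$ independent samples from each cluster. Put $n=2Q$ and $N=Kn$. Let $Z$ be the largest number of values that use any one token. Unlike [1], we allow several values to use the same pair of tokens.

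**Definition 3.2 (Sharing and Estimation Factors).** Let $a_k=\mathbf y_k^+-\mathbf y_k^-$ and $M_{kl}=a_k^\top a_l$. Define

$$\kappa_k=\frac14\sum_{l=1}^KM_{kl}^2,\qquad \lambda=1+\frac{dv^2}{2Q},\qquad S_k=\frac1{v\sqrt{\kappa_k\lambda}}.$$

Thus $\kappa_k$ counts $1$ for each value that has the same token pair as $k$, including $k$ itself, and $1/4$ for each value that shares exactly one token with $k$. Counting tokens gives

$$\sum_l|M_{kl}|\le2Z,\qquad \|M\|\le2Z,\qquad 1\le\kappa_k\le Z,\qquad\max_k\kappa_k\ge Z/4.\tag{1}$$

Throughout, $C,c,C_0,C_1$ are positive absolute constants, and $C,c$ may change from line to line.

## 4 Theoretical Framework and Guarantees

### 4.1 Reward Dynamics

Index the samples of value $k$ by $i\in[n]$. Let $s_i=\pm1$ be the sign of the sample's cluster, so that $\sum_is_i=0$. Multiplying each embedding by its sign gives

$$z_{ki}=c_k+s_ib+v\xi_{ki},$$

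where the $\xi_{ki}$ are independent standard Gaussian vectors. The *readout* of value $k$ is $w_k=U^\top a_k$, and the training margins are $r_{ki}=w_k\cdot z_{ki}$. Define the *reference margin* $\rho(t)$ by

$$\rho+e^\rho=1+\frac{2\lambda\beta^2}{K\tau}\,t.$$

It increases from $0$ to $\infty$, so we can use it as a clock. The first identity below is the flow of [1] written in this clock.

**Lemma 4.1.** *We have*

$$\frac{dU}{d\rho}=\frac1{2\lambda n}\sum_{k,i}\frac{\sigma(-r_{ki})}{\sigma(-\rho)}\,a_kz_{ki}^\top,\tag{2}$$

*and, whenever $w_k\neq0$,*

$$\mathcal R_{k,\pm}=\Phi\left(-\frac{w_k\cdot(c_k\pm b)}{v\|w_k\|}\right).\tag{3}$$

**Interpretation.** If every training margin equaled $\rho$, all weights in (2) would equal one. The readout would then be proportional to $\sum_lM_{kl}\bar z_l$, where $\bar z_l=\frac1n\sum_iz_{li}$. This vector has component about $2$ along $c_k$ and norm about $2\sqrt{\kappa_k\lambda}$, so (3) suggests the error $\Phi(-S_k)$. We now show that the true dynamics achieve it.

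### 4.2 Theoretical Guarantees

Fix $\nu,\delta\in(0,\frac12]$ and put $\Lambda=\log\frac{N(1+l_b)}{\nu\delta}$. We use two conditions:

$$Zv^2\left(1+\frac{(1+l_b^2)\Lambda}{Q}\right)\le\nu^2,\tag{C1}$$

$$Zv^2\Lambda\le\nu^2.\tag{C2}$$

Neither involves $d$. The first suffices for the generalization result. The second gives a longer time horizon and control of each individual training sample.

**Theorem 4.2 (Training Reward Guarantee).** *Let $R\ge1$, and assume one of the following:*

- *(A) Condition (C1) holds and $\epsilon:=C_0e^{4R}\nu\le\frac12$.*
- *(B) Conditions (C1) and (C2) hold and $\epsilon:=C_0R^2\nu\le\frac12$.*

*Then, with probability at least $1-\delta$, for every $k$ and every $t$ with $\rho(t)\le R$,*

$$\Big(\frac1n\sum_{i}\big(r_{ki}(t)-\rho(t)\big)^2\Big)^{1/2}\le\epsilon\rho(t).$$

*In case (B), moreover, $|r_{ki}(t)-\rho(t)|\le\epsilon\rho(t)$ for every training sample.*

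Our main result is the corresponding statement for unseen inputs.

**Theorem 4.3 (Generalization Error).** *Under the assumptions of Theorem 4.2, and on the same event, for every cluster and every $t>0$ with $\rho(t)\le R$,*

$$\Phi\big(-(1+\epsilon)S_k\big)\le\mathcal R_{k,\pm}\le\Phi\big(-(1-\epsilon)S_k\big).\tag{4}$$

Both theorems are proved in Appendix B.

**On the assumptions.** By (1), $Zv^2\le4/\min_kS_k^2$. The first term of (C1) is therefore small whenever the predicted errors are all small. The dependence on $l_b$ is needed up to the logarithm. Indeed, as $t\downarrow0$ the readout points along $\sum_lM_{kl}\bar z_l$. The inner product of this vector with $b$ is a centered Gaussian of variance $2\kappa_kv^2l_b^2/Q$, while its inner product with $c_k$ has mean $2$.

**Idea of the proof.** The analysis in [1] bounds each entry of the Gram matrix and then requires a value's own samples to dominate all other contributions. We avoid both steps. Convexity makes $U$ a Lipschitz function of the noise on a suitable event, with a constant that depends on the values only through $Z$. The harmful quantities, such as $w_k\cdot b$, change sign under symmetries of the noise, so Gaussian concentration makes them small. Deleting one value from the training set then separates its dynamics from the rest.

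We first specialize to the regime of [1], whose stopping time is $\tau_1=K\tau\log3/(5\beta^2)$.

**Corollary 4.4 (The Regime of Im and Li).** *Suppose that $Z\le4$, $l_b\le\frac12$, $d\le5Q$, $v\le1/(32\sqrt Q)$, and that the token pairs are distinct. Let $Q$ exceed an absolute constant. Then, with probability at least $1-e^{-Q}$,*

$$\mathcal R(\mathcal P)\le\max_{k,\pm}\mathcal R_{k,\pm}\le e^{-200Q}\qquad\text{for all }0<t\le\tau_1.$$

*With probability at least $1-e^{-\sqrt Q}$, the same bound holds for all $0<t\le\tau_1e^{cQ^{1/8}}$, and every training margin is within $1\%$ of $\rho(t)$ throughout.*

Because (4) is two-sided, it also determines the sample size.

**Corollary 4.5 (Scaling Law).** *Fix a target error $\Phi(-\zeta)$ with $\zeta>0$. Put $\kappa=\max_k\kappa_k$, suppose $\kappa v^2\zeta^2<(1-\epsilon)^2$, and define*

$$Q^*(u)=\frac{\kappa\,d\,v^4\zeta^2}{2\,(u^2-\kappa v^2\zeta^2)}.$$

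*On the event and at the times covered by Theorem 4.3, every cluster meets the target if $Q\ge Q^*(1-\epsilon)$, and some cluster misses it if $Q<Q^*(1+\epsilon)$.*

**Practical implications of value diversity.** The number of values enters this law only through $d$ and $\kappa$. Three cases illustrate this, with $R$, $\delta$ and $l_b$ held fixed.

- *Logarithmically many samples can be far too few.* Fix $Z$ and a small $v$, and let $d=K+1$. Condition (C1) holds for all $Q\ge\log K$. The threshold $Q^*$ is linear in $K$, and the error tends to $1/2$ whenever $\log K\le Q=o(K)$.
- *One sample per cluster can be enough.* Fix $Z$ and the total noise energy $dv^2$. For large $d$, condition (C1) holds with $Q=1$ for every $K<d$, and the error is $e^{-\Omega(d)}$.
- *Shared tokens impose a floor.* As $Q\to\infty$, $S_k$ increases only to $1/(v\sqrt{\kappa_k})$. If all values are answered by "Yes" or "No", then $\kappa_k=K$, so the exponent is at most about $1/(2Kv^2)$.

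None of this contradicts the theorem of [1]. In its regime $\lambda\le1.003$, so estimation costs almost nothing. The decay of that bound in $Q$ comes from the assumption $v^2\le1/(1024Q)$.

### 4.3 Extension to Unbounded Training Time

Join values $k$ and $l$ when $M_{kl}\ne0$, and call the connected components of this graph *groups*. Different groups update different rows of $U$, so they evolve separately.

**Theorem 4.6 (All Training Times).** *Assume (C1) and (C2) with $\nu\le1/(2C_0)$. With probability at least $1-\delta$, the following holds for every $t>0$, every $\epsilon\in(0,1]$ and every group $\mathcal K$. The bounds (4) hold for all $k\in\mathcal K$, with at most*

$$C_1Z^2(1+l_b)^4\,\nu\,\epsilon^{-2}\,|\mathcal K|$$

*exceptions.*

**Implications.** If $Z^2(1+l_b)^4\nu\to0$, then $\mathcal R(\mathcal P)=\frac1K\sum_k\Phi(-S_k)+o(1)$ uniformly in time. In this regime no stopping rule changes the limiting error. If tokens are not shared, each group is a single value. Then (4) holds for every value at every time as soon as $\epsilon>(1+l_b)^2\sqrt{C_1\nu}$, whatever the ratio of $d$ to $Q$. The proof is in Appendix D.

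## 5 Verification of Tightness

We now ask whether another learner could beat (4). Draw $(c_1,\dots,c_K)$ uniformly among orthonormal frames orthogonal to $\hat b$. This does not change the distribution of the error of DPO, which is equivariant under rotations. The learner may know $b$, $v$ and the tokens.

**Theorem 5.1 (Lower Bounds).** *Let $d\ge2K+1$ and $\lambda'=1+(d-K-1)v^2/(2Q)$.*

*(a) Every learner that maps the training set to a reward model satisfies*

$$\mathbb E\,\mathcal R(\mathcal P)\ge\Phi\left(-\frac{1+5v/\sqrt Q}{v\sqrt{\lambda'}}\right).$$

*(b) Let $\kappa_*=K/\operatorname{rank}M$, and let $K_*$ be the size of the largest group. Every learner that outputs an unembedding matrix satisfies*

$$\mathbb E\,\mathcal R(\mathcal P)\ge\Phi\left(-\frac{1+5v\sqrt{K_*/Q}}{v\sqrt{\kappa_*\lambda'}}\right).$$

The proof is in Appendix E. When $K\ll d$ and $K_*v^2\ll Q$, these bounds have the same argument of $\Phi$ as (4), up to a factor $1+o(1)$, in each of the following cases.

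| Responses | $\kappa_k=\kappa_*$ | Lower bound applies to |
|---|---|---|
| A separate token pair for each value | $1$ | all learners |
| One value for each pair among $Z+1$ tokens | $(Z+1)/2$ | last-layer learners |
| One token pair for all values | $K$ | last-layer learners |

## 6 Related Works

**Theory of preference optimization.** The closest work is [1], from which we take the model, the risk and the reward dynamics. The same authors studied how the distinguishability of preferences affects the speed of learning [5], and how label noise affects generalization for one pair of clusters [6]. Wills et al. [7] give approximation and Rademacher bounds for empirical minimizers of the DPO loss. Shirali et al. [8] study annotators who disagree about the same responses. These works address different questions and do not give a two-sided error formula for many interacting values.

**Classification of Gaussian mixtures.** For $K=1$ and $b=0$, the quantity $S_1$ is the known effective signal-to-noise ratio of the two-component mixture [9, 10]. We claim no novelty for the factor $\lambda$ itself. Theorem 5.1(a) adapts lower bounds of that kind to orthogonal frames; see also [11]. Finite-sample bounds for the maximum-margin classifier [12, 13, 14] require the dimension to be much larger than the sample size, or the signal to exceed the norm of the noise. Theorem 4.6 needs neither, although it is restricted to isotropic noise with $v^2\Lambda$ small.

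Exact proportional asymptotics are known for regularized estimators with a fixed number of clusters [15]. Buna et al. [16] prove minimax rates for early-stopped logistic regression on binary mixtures with decaying spectra. Tsiolis et al. [17] treat many orthogonal classes and determine the order of the cross-entropy under population gradient flow and online SGD. We study repeated training on a finite sample, with an unbounded number of binary tasks coupled through their labels.

**Proof techniques.** Stability of convex gradient methods under changes to the data is the theme of [18]. Leave-one-out trajectories are used in [19], and ratios of sample losses are controlled in [20]. The norm bound in Appendix D is related to the dual monotonicity of Ji and Telgarsky [21].

## 7 Discussions

**Can another method avoid the sharing factor?** This depends on the tokens. If the $a_k$ are linearly independent, some unembedding matrix has $w_k=\bar z_k$ for every $k$. In that case, $\kappa_k>1$ reflects the bias of gradient flow. For the patterns in Section 5, the factor is a limit of the last layer itself, and no change of loss removes it.

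**Conclusion.** In the model of Im and Li, the error exponent of DPO on value $k$ is $1/(2v^2\kappa_k\lambda)$ to leading order. Diversity costs samples through the dimension it requires, and it costs accuracy through the response tokens it reuses.

**Limitations.** Our results concern gradient flow on the last layer, single-token responses, isotropic noise and exactly orthogonal concepts. They do not cover the approximately orthogonal extension in [1]. The absolute constants are not computed, and we report no experiments. We do not know whether the exceptional values in Theorem 4.6 can be eliminated for large groups.

## A Proof of Lemma 4.1

Differentiating the loss gives $\dot U=\frac{\beta^2}{K\tau n}\sum_{k,i}\sigma(-r_{ki})a_kz_{ki}^\top$. Differentiating the definition of $\rho$ gives $\dot\rho=\frac{2\lambda\beta^2}{K\tau}\sigma(-\rho)$. Their quotient is (2). A fresh sample from cluster $(k,\pm)$ has margin $w_k\cdot(c_k\pm b+v\xi)$ with $\xi$ standard Gaussian, which gives (3). ∎

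## B Proofs of Theorem 4.2 and Theorem 4.3

We use three standard facts.

- **(F1)** [22, Theorem II.13] Let $G$ be a $p\times q$ standard Gaussian matrix and $u\ge0$. Each of the events $\|G\|>\sqrt p+\sqrt q+u$ and $\min_{\|x\|=1}\|Gx\|<\sqrt p-\sqrt q-u$ has probability at most $e^{-u^2/2}$.
- **(F2)** [23, Theorem 5.6] An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $Lu$ with probability at most $2e^{-u^2/2}$.
- **(F3)** [24] A real $L$-Lipschitz function on a subset of Euclidean space has an $L$-Lipschitz extension to the whole space.

**Notation.** Set $H=1+e^R$ in case (A) and $H=3$ in case (B). Put

$$\Gamma=H^{3/2}R^{1/2},\qquad\eta=H^3R^2\nu.$$

In both cases $\eta\le27\epsilon/C_0$. By choosing $C_0$ large, we may assume that $\eta$ is below any given absolute constant, and it suffices to prove the theorems with $C\eta$ in place of $\epsilon$. Note that $\nu\le\Gamma\nu\le\eta$ and $H,R\le1/\nu$.

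We write $j=(k,i)$ for a sample and $\phi_j=a_kz_j^\top$, so that $r_j=\langle U,\phi_j\rangle$. For a vector of any length, let $\|u\|_n=\|u\|/\sqrt n$. A symbol such as $r_k$ denotes the vector $(r_{ki})_{i\in[n]}$. Let $\Pi=I-\hat b\hat b^\top$ and $\theta_k=w_k\cdot\hat b$. Finally, $\xi\in\mathbb R^{Nd}$ collects all the noise.

**Lemma B.1.** *Let $\iota$ be an orthogonal involution of $\mathbb R^{Nd}$, and let $\mathcal E$ be a measurable set invariant under $\iota$. Suppose that $F$ is $L$-Lipschitz on $\mathcal E$ and that $F\circ\iota=-F$ there. Then*

$$\Pr[\xi\in\mathcal E,\ |F(\xi)|>Lu]\le2e^{-u^2/2}.$$

**Proof.** Extend $F$ to $\tilde F$ by (F3). The function $(\tilde F-\tilde F\circ\iota)/2$ is $L$-Lipschitz, has mean zero, and equals $F$ on $\mathcal E$. Apply (F2). ∎

### B.1 Geometry of the data

Let $\mathcal A_k=\{l:M_{kl}\neq0\}$, so $|\mathcal A_k|\le2Z$. Let $\Xi_k$ and $T_k$ be the matrices with columns $\xi_{li}$ and $\Pi z_{li}/\sqrt n$, respectively, for $(l,i)\in\mathcal A_k\times[n]$. Let $P_k$ project onto the span of $\hat b$ and $\{c_l:l\in\mathcal A_k\}$. Let $\mathsf J$ be the orthogonal projection that replaces each block of $n$ coordinates by its average.

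Put $m=Zn+\Lambda$. Let $\mathcal G$ be the event that, for all $k$,

$$\|\Xi_k^\top\Xi_k-dI\|\le C(\sqrt{dm}+m),\qquad\|P_k\Xi_k\|\le C\sqrt m.$$

By (F1) with $u=C\sqrt\Lambda$ and a union bound, $\Pr[\mathcal G]\ge1-\delta/2$.

**Lemma B.2.** *On $\mathcal G$, for all $k$,*

$$\frac v{\sqrt n}\|P_k\Xi_k\|\le C\nu\le1,\qquad T_k^\top T_k=\mathsf J+(\lambda-1)I+E_k,\qquad\|E_k\|\le C\lambda\nu\le\frac\lambda4.\tag{5}$$

*In particular, $\|T_k\|^2\le2\lambda$, $\|(z_{ki}\cdot\hat b)_i\|_n\le1+l_b$, and $\|z_j\|\le3\sqrt{\lambda n}+l_b$.*

**Proof.** Condition (C1) gives $v^2m/n\le\nu^2$, and hence the first bound. Write $T_k=T_0+\frac v{\sqrt n}\Pi\Xi_k$, where $T_0$ has columns $c_l/\sqrt n$. Then $T_0^\top T_0=\mathsf J$, and the two cross terms in $T_k^\top T_k$ have norm at most $C\nu$. The remaining term is

$$\frac{v^2}n\big(\Xi_k^\top\Xi_k-\Xi_k^\top\hat b\hat b^\top\Xi_k\big).$$

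It differs from $\frac{dv^2}nI=(\lambda-1)I$ by at most $C(\sqrt{\lambda-1}\,\nu+\nu^2)$ in norm. This proves (5), which gives the next two claims directly. The last claim follows from $\|\Pi z_j\|\le\sqrt{2\lambda n}$ and $|z_j\cdot\hat b|\le l_b+\sqrt n$. ∎

### B.2 Capped flows and their stability

Define

$$\psi_\rho(r)=\min\{H,\ \sigma(-r)/\sigma(-\rho)\}.$$

This function is nonincreasing in $r$ and satisfies $\psi_\rho(\rho)=1$. Since $\log\sigma$ is $1$-Lipschitz, $\psi$ is $H$-Lipschitz in each of $r$ and $\rho$.

For $o\in\{0,1,\dots,K\}$, let $U^{(o)}$ solve

$$\frac{dU}{d\rho}=\frac1{2\lambda n}\sum_jp_j\phi_j,\qquad U(0)=0,\qquad p_{ki}=\mathbf 1\{k\ne o\}\,\psi_\rho(r_{ki}).$$

Thus $U^{(0)}$ is the flow (2) with capped weights, and $U^{(k)}$ also omits value $k$. We remove the cap at the end of the proof. Until then, $0\le\rho\le R$.

For any one of these flows, put $\alpha_j=\int_0^\rho p_j\in[0,H\rho]$ and $\omega_k=(M_{kl}\alpha_{li})_{l\in\mathcal A_k,\,i\in[n]}$. Then $\|\omega_k\|_n\le2\sqrt{\kappa_k}H\rho$. On $\mathcal G$, for every $k$ including $k=o$,

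$$\Pi w_k=\frac{T_k\omega_k}{2\lambda\sqrt n},\qquad\|\Pi w_k\|\le H\rho\sqrt{2Z/\lambda}.\tag{6}$$

Let $\mathcal E^{(o)}_\rho$ be the subset of $\mathcal G$ on which $|\theta^{(o)}_k(\rho')|\le\rho'/\lambda$ for all $k$ and all $\rho'\le\rho$. On this set, (6) gives

$$\|w_k(\rho')\|^2\le3H^2\rho'^2Z/\lambda\qquad\text{for }\rho'\le\rho.\tag{7}$$

**Lemma B.3 (Stability).** *For $0<\rho\le R$, the map $\xi\mapsto U^{(o)}(\rho)/\rho$ is Lipschitz on $\mathcal E_\rho^{(o)}$, in Frobenius norm, with constant $2\Gamma v\sqrt Z/(\lambda\sqrt n)$.*

**Proof.** Take $\xi,\tilde\xi$ in the set, and mark quantities computed from $\tilde\xi$ with a tilde. Put

$$\Delta=U-\tilde U,\qquad q_{ki}=v\,\tilde w_k\cdot(\xi_{ki}-\tilde\xi_{ki}),\qquad\ell=\frac{v\sqrt Z}{\lambda\sqrt n}\|\xi-\tilde\xi\|.$$

Then $\langle\Delta,\phi_j\rangle=r_j-\tilde r_j-q_j$, so

$$\frac d{d\rho}\|\Delta\|_F^2=\frac1{\lambda n}\sum_j(p_j-\tilde p_j)(r_j-\tilde r_j-q_j)+\frac1{\lambda n}\Big\langle\Delta,\sum_j\tilde p_j(\phi_j-\tilde\phi_j)\Big\rangle.$$

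We have $p_j-\tilde p_j=-h_j(r_j-\tilde r_j)$ for some $h_j\in[0,H]$. Each term of the first sum is therefore at most $Hq_j^2/4$. By (7), the first part contributes at most $\frac34H^3\rho^2\ell^2$.

By (1), $\|\sum_ka_ku_k^\top\|_F^2\le2Z\sum_k\|u_k\|^2$ for any vectors $u_k$. Together with Cauchy–Schwarz, this gives

$$\Big\|\sum_j\tilde p_j(\phi_j-\tilde\phi_j)\Big\|_F\le vH\sqrt{2Zn}\,\|\xi-\tilde\xi\|.$$

The second part thus contributes at most $\sqrt2H\ell\|\Delta\|_F$.

Let $D$ be the supremum of $\|\Delta\|_F$ on $[0,\rho]$. Integrating gives $D^2\le\frac14H^3\rho^3\ell^2+\sqrt2H\rho\ell D$. Hence $D\le(\sqrt2H+\frac12H^{3/2}\rho^{1/2})\rho\ell\le2\Gamma\rho\ell$. ∎

### B.3 Symmetry and concentration

**Lemma B.4.** *With probability at least $1-\delta$, the event $\mathcal G$ holds and, for all $\rho\le R$ and all $o,k$,*

1. $(1+l_b)\,\lambda\,|\theta_k^{(o)}|\le C\Gamma\nu\rho$;
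2. $\lambda\,|w_k^{(k)}\cdot c_k|\le C\Gamma\nu\rho$;
3. $\|(v\,\xi_{ki}\cdot\Pi w_k^{(k)})_i\|_n\le C\Gamma\nu\rho$;
4. *in case (B),* $|r_{ki}^{(0)}-r_{ki'}^{(0)}|\le C\Gamma\nu\rho$ *for all* $i,i'$.

**Proof.** We use three kinds of orthogonal involution of the noise.

- Choose a pairing $i\leftrightarrow i^*$ of $[n]$ with $s_{i^*}=-s_i$, and let $O=I-2\hat b\hat b^\top$. Replace every $\xi_{li}$ by $O\xi_{li^*}$. Then $z_{li}$ becomes $Oz_{li^*}$, so $U^{(o)}$ becomes $U^{(o)}O$. This negates $\theta_k^{(o)}$ and exchanges $r_{ki}$ with $r_{ki^*}$.
- Let $O_k=I-2c_kc_k^\top$, and replace every $\xi_j$ by $O_k\xi_j$. For $l\ne k$, the vector $z_{li}$ becomes $O_kz_{li}$. Hence $U^{(k)}$ becomes $U^{(k)}O_k$, which negates $w_k^{(k)}\cdot c_k$.
- If $s_i=s_{i'}$, swap $\xi_{ki}$ and $\xi_{ki'}$. This fixes $U^{(0)}$ and exchanges $r_{ki}$ with $r_{ki'}$.

Both reflections commute with every $P_l$. Each involution therefore preserves $\mathcal G$, and it preserves $\mathcal E_\rho^{(o)}$ for the flow to which it is applied.

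*A fixed time.* Fix $\rho>0$ and a large absolute constant $A$. We claim that each inequality of the lemma, with $C$ depending on $A$, fails on the corresponding set $\mathcal E_\rho^{(o)}$ with probability at most $2e^{-A\Lambda}$.

For items 1 and 2, apply Lemmas B.1 and B.3 with the first two involutions, and use $(1+l_b)v\sqrt{Z\Lambda/n}\le\nu$, which follows from (C1).

For item 4, Lemma B.3, Lemma B.2 and (7) show that $r_j/\rho$ is Lipschitz on $\mathcal E_\rho^{(0)}$ with constant

$$\sqrt2\,(3\sqrt{\lambda n}+l_b)\frac{2\Gamma v\sqrt Z}{\lambda\sqrt n}+vH\sqrt{3Z/\lambda}\le C\Gamma v\sqrt Z\Big(1+\frac{l_b}{\sqrt n}\Big).$$

By (C1) and (C2), this is at most $C\Gamma\nu/\sqrt\Lambda$. Apply Lemma B.1, using the third involution if $s_i=s_{i'}$ and otherwise the first with $i^*=i'$.

For item 3, the vector $w_k^{(k)}$ is independent of $(\xi_{ki})_i$. By (F2), the left side is at most $v\|\Pi w_k^{(k)}\|(1+C\sqrt{\Lambda/n})$ with the required probability. On $\mathcal G$, (6) and (C1) bound this by $CH\nu\rho$. This proves the claim.

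Item 1, divided by $\rho$, also holds at $\rho=0$ with the same probability. Indeed, the limit of $\theta_k^{(o)}/\rho$ is a centered Gaussian with standard deviation at most $v\sqrt Z/(\lambda\sqrt n)$.

*All times.* Put $B=N(1+l_b)/\nu\ge4$, so that $e^{-\Lambda}=\delta/B$. On $\mathcal G$, Lemma B.2 shows that each of

$$(1+l_b)\lambda\theta_k,\qquad\lambda w_k\cdot c_k,\qquad v\,\xi_{ki}\cdot\Pi w_k,\qquad r_{ki}$$

is a linear combination of the $\alpha_j$, with time-independent coefficients of size at most $C(1+l_b)^2$. In particular $|dr_j/d\rho|\le CNH(1+l_b)^2$. So $p_j$ is $CNH^2(1+l_b)^2$-Lipschitz in $\rho$, and the same holds for $\alpha_j/\rho=\int_0^1p_j(u\rho)\,du$. After division by $\rho$, all four left sides in the lemma are therefore $CB^4$-Lipschitz in $\rho$.

Take a grid $0=\rho_0<\rho_1<\dots$ of $[0,R]$ with mesh at most $B^{-5}$ and at most $2B^6$ points. Interpolation between grid points costs at most $C/B\le C\nu$. For $A$ large, a union bound excludes all the fixed-time failures on this grid with probability at least $1-\delta/2$.

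Work on this event and on $\mathcal G$. Suppose that $\mathcal E_{\rho_a}^{(o)}$ holds, as it does for $a=0$. Then item 1, divided by $\rho$, holds at $\rho_a$. By interpolation it holds on $[\rho_a,\rho_{a+1}]$, with a larger constant that does not depend on $a$. Since $C\Gamma\nu\le1$, this implies $\mathcal E_{\rho_{a+1}}^{(o)}$. By induction, item 1 and $\mathcal E_R^{(o)}$ hold. Items 2–4 now hold at all positive grid points, and hence everywhere by interpolation. ∎

The rest of the argument is deterministic on the event of Lemma B.4. Quantities without a superscript now refer to $U^{(0)}$.

### B.4 Removing one value

**Lemma B.5.** *For every $k$, we have $\sum_l\|\alpha_l-\alpha_l^{(k)}\|_n^2\le5\Gamma^2\rho^2$.*

**Proof.** Let $\Delta=U-U^{(k)}$ and $D=\sqrt\lambda\|\Delta\|_F$. Then

$$\frac{dD^2}{d\rho}=\frac1n\sum_{l\ne k}\sum_i(p_{li}-p_{li}^{(k)})(r_{li}-r_{li}^{(k)})+\frac1n\sum_ip_{ki}\,(\Delta^\top a_k)\cdot z_{ki}.$$

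Since $\psi_\rho$ is nonincreasing and $H$-Lipschitz, the first term is at most $-H^{-1}\sum_{l\ne k}\|p_l-p_l^{(k)}\|_n^2$.

In the second term, split $z_{ki}$ into $\Pi z_{ki}$ and its component along $\hat b$. The former contributes at most $\sqrt2\|\Delta\|_F\|T_k\|H\le2HD$. The latter contributes at most $H(1+l_b)|\theta_k-\theta_k^{(k)}|\le2H\rho$, by item 1 of Lemma B.4. Thus

$$\frac{dD^2}{d\rho}+\frac1H\sum_{l\neq k}\|p_l-p_l^{(k)}\|_n^2\le2HD+2H\rho.$$

Integrating first gives $\sup_{[0,\rho]}D\le3H\rho$, and then

$$\int_0^\rho\sum_{l\ne k}\|p_l-p_l^{(k)}\|_n^2\le4H^3\rho^2.$$

By Cauchy–Schwarz, the values $l\neq k$ contribute at most $4H^3\rho^3\le4\Gamma^2\rho^2$ to the sum in the lemma. The value $k$ contributes at most $H^2\rho^2$. ∎

On $\mathbb R^n$, define $\mathsf B=(\mathsf J+(\lambda-1)I)/\lambda$. Then $0\preceq\mathsf B\preceq I$ and $\mathsf B\mathbf 1=\mathbf 1$. Let $\bar\alpha_k=\frac1n\sum_i\alpha_{ki}$.

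**Lemma B.6 (Decoupling).** *For every $k$,*

$$\|r_k-\mathsf B\alpha_k\|_n\le C\Gamma\nu\rho,\qquad|\lambda\,w_k\cdot c_k-\bar\alpha_k|\le C\Gamma\nu\rho.$$

**Proof.** Let $u=\omega_k-\omega_k^{(k)}$. Its $k$-th block is $2\alpha_k$, and $\|u\|_n\le C\Gamma\rho$ by Lemma B.5. By (6), $\Pi w_k=\Pi w_k^{(k)}+T_ku/(2\lambda\sqrt n)$. Therefore

$$r_{ki}=\theta_k\,(z_{ki}\cdot\hat b)+w_k^{(k)}\cdot c_k+v\,\xi_{ki}\cdot\Pi w_k^{(k)}+\frac{(T_k^\top T_ku)_{ki}}{2\lambda}.$$

As vectors indexed by $i$, the first three terms have $\|\cdot\|_n$-norm at most $C\Gamma\nu\rho$, by items 1–3 of Lemma B.4. By (5), the last term equals $(\mathsf B\alpha_k)_i+(E_ku)_{ki}/(2\lambda)$, and $\|E_ku\|_n/\lambda\le C\Gamma\nu\rho$. This proves the first bound.

Similarly,

$$\lambda\,w_k\cdot c_k=\lambda\,w_k^{(k)}\cdot c_k+\bar\alpha_k+\frac v{2n}c_k^\top\Xi_ku.$$

The first term is bounded by item 2. The last is at most $C\nu\|u\|_n$ in absolute value, by (5). ∎

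### B.5 Completing the proofs

**Proof of Theorem 4.2.** Put $\gamma_k=\alpha_k-\rho\mathbf 1$ and $e_k=r_k-\mathsf B\alpha_k$, so that $r_k-\rho\mathbf 1=\mathsf B\gamma_k+e_k$. For some $h_i\in[0,H]$,

$$\frac{d\gamma_{ki}}{d\rho}=\psi_\rho(r_{ki})-\psi_\rho(\rho)=-h_i\,(\mathsf B\gamma_k+e_k)_i.$$

It follows that

$$\frac d{d\rho}\,\frac{\gamma_k^\top\mathsf B\gamma_k}n=-\frac2n\sum_ih_i\,(\mathsf B\gamma_k+e_k)_i\,(\mathsf B\gamma_k)_i\le\frac H2\|e_k\|_n^2.$$

Integrate, and use $\mathsf B^2\preceq\mathsf B$ and Lemma B.6. This gives $\|\mathsf B\gamma_k\|_n\le C\sqrt{HR}\,\Gamma\nu\rho$. Hence

$$\|r_k-\rho\mathbf 1\|_n\le CH^2R\nu\rho,\qquad\|\gamma_k\|_n\le H\int_0^\rho\|r_k-\rho'\mathbf 1\|_n\,d\rho'\le C\eta\rho.\tag{8}$$

It remains to remove the cap. In case (A), $\sigma(-r)/\sigma(-\rho)\le1+e^R=H$ for every $r$, so the cap has no effect. In case (B), (8) controls the mean margin of each value, and item 4 of Lemma B.4 controls deviations from that mean. Together they give

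$$|r_j-\rho|\le CR\nu\rho\le1\qquad\text{for all }j.$$

Then $\sigma(-r_j)/\sigma(-\rho)\le e<H$. In both cases $U^{(0)}$ solves (2) on $[0,R]$, so by uniqueness it is the DPO trajectory. The stated bounds follow. ∎

**Proof of Theorem 4.3.** Write $\omega_k=\rho\,\omega^*+\omega'$, where $\omega^*_{li}=M_{kl}$ and $\omega'_{li}=M_{kl}\gamma_{li}$. We have $\mathsf J\omega^*=\omega^*$ and $\|\omega^*\|^2=4\kappa_kn$. By (5) and (8),

$$\|T_k\omega^*\|^2=4\kappa_kn\lambda\,(1+O(\nu)),\qquad\|T_k\omega'\|\le C\eta\rho\sqrt{\kappa_kn\lambda}.$$

Combining this with (6), Lemma B.6, (8) and item 1 of Lemma B.4 gives

$$\frac\lambda\rho\,w_k\cdot c_k=1+O(\eta),\qquad\frac\lambda\rho\,w_k\cdot b=O(\eta),\qquad\frac\lambda\rho\|w_k\|=\sqrt{\kappa_k\lambda}\,(1+O(\eta)),\tag{9}$$

with absolute implied constants. Substituting into (3) proves (4). ∎

## C Proofs of the Corollaries

**Proof of Corollary 4.4.** Distinct token pairs give $\kappa_k\le1+2(Z-1)/4\le5/2$. Also $\lambda\le1+5/2048$ and $N\le10Q^2$. If $\epsilon\le0.01$, then

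$$\frac{(1-\epsilon)^2S_k^2}2\ge\frac{0.9801\cdot1024\,Q}{5\,(1+5/2048)}\ge200\,Q.$$

Since $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$, the error bound follows wherever Theorem 4.3 applies with this $\epsilon$. Note also that $\rho(t)\le\log(1+t/(2\tau_1))$.

For the first claim, use case (A) with $R=1$, $\nu=0.01/(C_0e^4)$ and $\delta=e^{-Q}$. For large $Q$ we have $\Lambda\le2Q$, so the left side of (C1) is $O(1/Q)$ and (C1) holds.

For the second, use case (B) with $\nu=Q^{-1/4}$, $\delta=e^{-\sqrt Q}$ and $R=Q^{1/8}/(10\sqrt{C_0})$. For large $Q$ we have $\Lambda\le2\sqrt Q$, so (C1) and (C2) hold. The claim about training margins is Theorem 4.2. ∎

**Proof of Corollary 4.5.** By (4), all clusters meet the target if $\kappa v^2\zeta^2\lambda\le(1-\epsilon)^2$. A value with $\kappa_k=\kappa$ misses it if $\kappa v^2\zeta^2\lambda>(1+\epsilon)^2$. Substitute $\lambda=1+dv^2/(2Q)$ and solve for $Q$. ∎

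## D Proof of Theorem 4.6

Work on the event of Lemma B.4 in case (B) with $R=1$. Fix a group $\mathcal K$. Restrict $U$ to the rows of its tokens, and restrict all sums to its samples. We may assume $\epsilon^2\ge C_1\nu$, since otherwise the statement is vacuous.

We use the uncapped flow for all $\rho>0$. Let $p_j=\sigma(-r_j)/\sigma(-\rho)$ and $\alpha_j=\int_0^\rho p_j$. Let $\bar p$ and $\bar\alpha$ be their averages over the group, and put $U_*=\frac1{2\lambda n}\sum_j\phi_j$.

As $\rho\downarrow0$, we have $U/\rho\to U_*$. Theorem 4.2 and (9) therefore give, with $w_k^*=\lambda U_*^\top a_k$,

$$\langle U_*,\phi_j\rangle=1+O(\nu),\quad w_k^*\cdot c_k=1+O(\nu),\quad w_k^*\cdot b=O(\nu),\quad\|w_k^*\|=\sqrt{\kappa_k\lambda}\,(1+O(\nu)).\tag{10}$$

**The direction of $U$ barely moves.** The weight $p_j$ is a decreasing function of $r_j$. By Chebyshev's sum inequality,

$$\frac12\frac d{d\rho}\|U\|_F^2=\frac1{2\lambda n}\sum_jp_jr_j\le\frac{\bar p}{2\lambda n}\sum_jr_j=\bar p\,\langle U,U_*\rangle\le\bar p\,\|U\|_F\|U_*\|_F.$$

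Hence $\|U\|_F\le\bar\alpha\|U_*\|_F$ at all times. Since $\alpha_j\ge0$, the first estimate in (10) shows that $\langle U,U_*\rangle/\bar\alpha$ and $\|U_*\|_F^2$ both equal $\frac{|\mathcal K|}{2\lambda}(1+O(\nu))$. So $V=\lambda(U/\bar\alpha-U_*)$ satisfies

$$\|V\|_F^2\le2\lambda^2\big(\|U_*\|_F^2-\langle U,U_*\rangle/\bar\alpha\big)\le C\nu\lambda|\mathcal K|.\tag{11}$$

**From $U$ to the readouts.** Put $u_k=V^\top a_k$, so that $w_k$ is a positive multiple of $w_k^*+u_k$. We claim that

$$\sum_{k\in\mathcal K}\Big[(u_k\cdot c_k)^2+(u_k\cdot b)^2+\frac{\|u_k\|^2}\lambda\Big]\le CZ^2(1+l_b)^4\nu|\mathcal K|.\tag{12}$$

By (1) and (11), $\sum_k\|u_k\|^2\le2Z\|V\|_F^2\le CZ\nu\lambda|\mathcal K|$. This bounds the third term, and it proves the whole claim if $\lambda\le2$.

Suppose $\lambda>2$. Write $V=\frac1{2n}\sum_j\gamma_j\phi_j$, where now $\gamma_j=\alpha_j/\bar\alpha-1$. By (5), $T_k^\top T_k\succeq\frac\lambda4I$. All values that use a given token $y$ lie in one set $\mathcal A_k$. The row $V_y$ therefore satisfies

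$$\|\Pi V_y\|^2\ge\frac\lambda{16}\sum_{l\text{ uses }y}\|\gamma_l\|_n^2.$$

Summing over $y$ and using (11) gives $\sum_l\|\gamma_l\|_n^2\le C\nu|\mathcal K|$.

For $q\in\{c_k,\hat b\}$ and $l\in\mathcal A_k$, (5) gives $\|(z_{li}\cdot q)_i\|_n\le2+l_b$. Hence

$$|u_k\cdot q|\le(2+l_b)\sum_l|M_{kl}|\,\|\gamma_l\|_n.$$

The symmetric matrix $(|M_{kl}|)$ has norm at most $2Z$, by (1). Squaring and summing over $k$ proves (12).

By Markov's inequality, the bracket in (12) is at most $c\epsilon^2$ for all but $CZ^2(1+l_b)^4\nu\epsilon^{-2}|\mathcal K|$ values. For each remaining value, (10) and (3) give (4), provided that $c$ is small and $C_1$ is large. ∎

## E Proof of Theorem 5.1

Let $\mathcal K$ be any set of $K_0\ge1$ values. Let $\mathcal F$ consist of the training data, the learner's randomness, and the vectors $c_l$ for $l\notin\mathcal K$. Let $\mathbf C$ be the matrix with columns $c_k$, $k\in\mathcal K$.

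In this appendix, put $m=d-K-1\ge K_0$ and $\varsigma=v/\sqrt n$, so that $\lambda'=1+\varsigma^2m$. Let $F$ be the orthogonal complement of $\hat b$ and the revealed vectors $c_l$. It has dimension $m+K_0$. Projecting the means $\bar z_k$, $k\in\mathcal K$, onto $F$ gives the matrix

$$Y=\mathbf C+\varsigma G,$$

where $G$ has independent standard Gaussian columns in $F$. Given $\mathcal F$, the density of $\mathbf C$ with respect to the uniform law on frames in $F$ is proportional to $\exp(\langle\mathbf C,Y\rangle/\varsigma^2)$.

**Lemma E.1.** *Let $\chi$ be the maximum of $\|\mathbf C^\top u\|$ over unit vectors $u$ in the column space of $Y$. Let $\Sigma=\mathbb E[\mathbf C\mathbf C^\top\mid\mathcal F]$. Then both $\mathbb E\chi^2$ and $\mathbb E\|\Sigma\|$ are at most $(1+5v\sqrt{K_0/Q})^2/\lambda'$.*

**Proof.** Split $G$ into its component along the columns of $\mathbf C$ and its component orthogonal to them. This gives standard Gaussian matrices $G_1$ and $G_2$, of sizes $K_0\times K_0$ and $m\times K_0$. Put $A_1=1+\varsigma\|G_1\|$ and $A_2=\varsigma\,s_{\min}(G_2)$, where $s_{\min}$ is the least singular value. For a unit vector $x$, the two components of $Yx$ have norms at most $A_1$ and at least $A_2$. Thus

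$$\chi\le\frac{A_1}{\sqrt{A_1^2+A_2^2}}.$$

Also $\sqrt{\lambda'}\le\sqrt{A_1^2+A_2^2}+(\varsigma\sqrt m-A_2)_+$. Multiplying the two bounds gives

$$\chi\sqrt{\lambda'}\le A_1+(\varsigma\sqrt m-A_2)_+\le X:=1+\varsigma\,(3\sqrt{K_0}+u_1+u_2),$$

where $u_1=(\|G_1\|-2\sqrt{K_0})_+$ and $u_2=(\sqrt m-\sqrt{K_0}-s_{\min}(G_2))_+$. By (F1), $\mathbb Eu_1^2$ and $\mathbb Eu_2^2$ are at most $2$. Hence

$$(\mathbb EX^2)^{1/2}\le1+6\varsigma\sqrt{K_0}\le1+5v\sqrt{K_0/Q},$$

which proves the bound on $\mathbb E\chi^2$.

The posterior of $\mathbf C$ is invariant under orthogonal maps of $F$ that fix the columns of $Y$. So $\Sigma$ is block diagonal with respect to the column space of $Y$ and its complement in $F$, and it is scalar on that complement. The first block has norm at most $\mathbb E[\chi^2\mid\mathcal F]$. The complement has dimension $m$ almost surely, and $\operatorname{tr}\Sigma=K_0$, so the scalar is at most $K_0/m$. Finally, $\lambda'K_0/m\le1+\varsigma^2K_0\le X^2$. Therefore $\|\Sigma\|\le\mathbb E[X^2\mid\mathcal F]/\lambda'$. ∎

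In both parts below we use that $u\mapsto\Phi(-\sqrt u/v)$ is decreasing and convex on $[0,\infty)$.

**Proof of (a).** Take $\mathcal K=\{k\}$, and consider a test embedding $g$ from value $k$ with uniform sign $s$. A reward model yields a guess of $s$, and the guess is correct whenever the margin is positive. The learner's expected error is therefore at least the Bayes error for guessing $s$ from $g$ and $\mathcal F$.

The posterior probability of $s$ is proportional to

$$\int\exp\big(c\cdot(nY+sP_Fg)/v^2\big)\,dc,$$

where $P_F$ projects onto $F$ and the integral is over the unit sphere of $F$. This integral increases with $\|nY+sP_Fg\|$. The Bayes rule is thus $\operatorname{sign}(Y\cdot g)$. Since $Y\perp b$, its error is

$$\mathbb E\,\Phi\left(-\frac{c_k\cdot Y}{v\|Y\|}\right)\ge\mathbb E\,\Phi(-\chi/v).$$

Apply Jensen's inequality and Lemma E.1, and average over $k$. ∎

**Proof of (b).** Let $w_k$ be the learner's readouts. Put $\chi_k=|w_k\cdot c_k|/\|w_k\|$, with $\chi_k=0$ if $w_k=0$. For all real $x$ and $y$,

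$$\tfrac12\big[\Phi(-x-y)+\Phi(-x+y)\big]\ge\Phi(-|x|).$$

Indeed, for $x\ge0$ the left side is nondecreasing in $|y|$, and for $x<0$ it is at least $1/2$. By (3), the average error on value $k$ is at least $\Phi(-\chi_k/v)$. This also holds when $w_k=0$, since the error is then $1$.

Let $\mathcal K$ be a group, and let $M_{\mathcal K}$ be its diagonal block of $M$. Let $P$ project onto the span of $\{w_k:k\in\mathcal K\}$. Since $w_k=U^\top a_k$, the projection $P$ has rank at most $\operatorname{rank}M_{\mathcal K}$. It is also $\mathcal F$-measurable. Hence

$$\mathbb E\sum_{k\in\mathcal K}\chi_k^2\le\mathbb E\operatorname{tr}(P\,\mathbf C\mathbf C^\top)=\mathbb E\operatorname{tr}(P\Sigma)\le\operatorname{rank}(M_{\mathcal K})\,\mathbb E\|\Sigma\|.$$

Summing over groups and applying Lemma E.1 gives

$$\mathbb E\,\frac1K\sum_k\chi_k^2\le\frac{(1+5v\sqrt{K_*/Q})^2}{\kappa_*\lambda'}.$$

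Jensen's inequality completes the proof. ∎
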